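# Higher-Order Mond-Weir Duality with Laurent Multipliers for Convex Set-Valued Problems: The Sharp Order for Polynomial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** He, Wang, Wen, Zhang and Li gave a higher-order Mond-Weir strong duality theorem for Benson proper efficient solutions of cone-convex set-valued problems, assuming that every point of the domain is feasible. We enlarge their dual by allowing the constraint multiplier to be a Laurent polynomial in the step size of the epiderivative. For cone-convex data and an objective cone with a weakly compact base, strong duality then holds without a constraint qualification in two cases. The first is a finite-dimensional problem whose graph over a neighborhood of the solution is compact and semialgebraic. The second is a locally Lipschitz set-valued objective with a polynomial matrix inequality on a polyhedron. For the second case we determine the exact worst-case order of the pole. For the $m$th-order dual, $n$ variables and an $r\times r$ inequality of degree $d\ge2$, it is $(m+\frac1{d-1})(d^{\min\{n,r\}}-1)$. Weak and converse duality hold under generalized cone convexity at the dual point.

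**Keywords:** set-valued optimization; higher-order weak adjacent epiderivative; Mond-Weir duality; Benson proper efficiency; facial reduction

## 1. Introduction

Higher-order Mond-Weir duals of set-valued problems have been built from several derivatives. Li et al. [1] used higher-order tangent derivatives, and Chen et al. [2] used weak epiderivatives. Anh [3] worked with generalized Studniarski epiderivatives, and Tang and Yu [4] obtained mixed type duality from radial derivatives.

He et al. [5] introduced a weak adjacent epiderivative that needs no lower-order directions. Their strong duality theorem [5, Theorem 3] assumes cone convexity, a compact base, weak domination, and the feasibility of every point of the domain. The last hypothesis makes the constraint redundant. It cannot simply be deleted, because the problem of minimizing $-x$ subject to $x^2\le0$ has no multiplier.

There are two established ways to avoid a constraint qualification. One changes the domain or the cone of multipliers, as in the facial reduction of Borwein and Wolkowicz [6], the Mond-Weir duals of Egudo et al. [7], and the exact conic duals of Ramana [8] and of Liu and Pataki [9]. The other uses infinite sequences of approximate multipliers [10]. The size of such multipliers can be estimated by Hölder error bounds. These were obtained by Sturm [11] for linear matrix inequalities and by Borwein et al. [12] for convex polynomial inequalities, for which the optimal exponent $d^{-n}$ was recently established in [13]. Size estimates, however, do not describe the multipliers by finitely many coefficients.

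We take as multiplier a Laurent polynomial $\omega(t)$ with a pole of order at most $p$, and apply the epiderivative of [5], of order $m+p$, to the associated Lagrangian. For cone-convex data, constant multipliers give back the dual of [5], read with the requirement that its epiderivative exists. Under cone convexity and with a weakly compact base, Theorem 2 recovers the strong duality theorem of [5] and removes all constraint qualifications for the two classes in the abstract. For polynomial matrix inequalities it gives a multiplier
$$\omega(t)=t^{-N_\sigma}\omega_\sigma+\dots+t^{-N_1}\omega_1+\omega_0+t^{m+1}\omega_+,\qquad \sigma\le\min\{n,r\},$$
where the integers $N_i$ depend only on $m$ and the degree. Theorem 3 shows that neither the pole order nor the number of polar terms can be lowered. Example 2 shows that, for general convex data, a Hölder exact penalty does not imply the existence of a Laurent multiplier.

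Our construction adapts facial reduction [6,9]. Combining reducing directions with rapidly growing weights is familiar from weakly infeasible semidefinite programs [9,14], and solutions that are polynomial in an infinite parameter occur in semi-infinite linear programming [15]. What we add is the duality theorem with integer exponents fixed in advance, for nonlinear matrix constraints and set-valued objectives, and the matching lower bound.

Section 2 fixes notation. Section 3 studies the epiderivative of the Lagrangian. Section 4 contains weak duality, strong duality, its sharpness, and converse duality.

## 2. Preliminaries

Let $X,Y,Z$ be real normed spaces. Let $C\subseteq Y$ and $D\subseteq Z$ be nontrivial pointed closed convex cones with nonempty interior. Their dual cones are $C^+$ and $D^+$, and $C^{+i}$ is the set of continuous linear functionals that are positive on $C\setminus\{0\}$. Bases of cones are taken to be convex.

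The maps $F:E\to2^Y$ and $G:E\to2^Z$ have nonempty values on $E\subseteq X$. We put $(F,G)(x)=F(x)\times G(x)$ and order $Y\times Z$ by $C\times D$. Graphs and epigraphs are denoted by $\operatorname{gr}$ and $\operatorname{epi}$, and relative interiors by $\operatorname{ri}$. The space $\mathbb S^r$ of symmetric $r\times r$ matrices carries the trace inner product and the semidefinite order $\succeq$. An integer $m\ge1$ is fixed. The letters $c,K$ denote positive constants that may change from line to line, and all asymptotics refer to $t\to0^+$.

**Definition 1** ([5]). Let $E$ be star-shaped at $\tilde x$. The map $F$ is *generalized $C$-convex at $\tilde x$* if
$$(1-\lambda)F(\tilde x)+\lambda F(x)\subseteq F((1-\lambda)\tilde x+\lambda x)+C\qquad(x\in E,\ 0\le\lambda\le1).$$
It is *$C$-convex* if $E$ is convex and this holds at every $\tilde x\in E$.

We call $F$ *$C$-Lipschitz near $x_0$* if $F(x)\subseteq F(x')+K\|x-x'\|B_Y+C$ for all $x,x'\in E$ near $x_0$, where $B_Y$ is the closed unit ball.

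**Definition 2** ([5]). Let $(\tilde x,\tilde y)\in\operatorname{gr}F$ and $k\ge1$. For $u\in X$, the *fibre* $P^k_F(u)$ of the $k$th-order adjacent set consists of all $v\in Y$ such that, for every sequence $t_i\to0^+$, there are $(u_i,v_i)\to(u,v)$ with
$$(\tilde x+t_iu_i,\ \tilde y+t_i^kv_i)\in\operatorname{epi}F.$$
The *$k$th-order weak adjacent epiderivative* is
$$ED_w^{\flat(k)}F(\tilde x,\tilde y)(u)=\operatorname{WMin}P^k_F(u),$$
where $\operatorname{WMin}P=\{v\in P:(P-v)\cap(-\operatorname{int}C)=\emptyset\}$. We say that the epiderivative *exists* if it is nonempty whenever the fibre is nonempty.

The adjacent set is a lower limit of sets, so its fibres are closed. They are also stable under addition of $C$.

**Lemma 1.** *Let $P=P+C$ be a nonempty closed subset of $Y$. If $P=Y$, then $\operatorname{WMin}P=\emptyset$. Otherwise $P\subseteq\operatorname{WMin}P+(\operatorname{int}C\cup\{0\})$.*

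**Proof.** The first claim is clear. Let $P\ne Y$, $v\in P$ and $e\in\operatorname{int}C$. The closed set $\{\lambda\ge0:v-\lambda e\in P\}$ is bounded, because any given point of $Y$ lies in $v-\lambda e+C$ for all large $\lambda$. Let $\lambda$ be its maximum. If $v-\lambda e\in P+\operatorname{int}C$, then $\lambda$ could be increased. Hence $v-\lambda e\in\operatorname{WMin}P$. □

We use two standard facts.

**Lemma 2.**

*(i) Let $h$ be convex and Lipschitz on a polytope $\Pi$, and let $b$ be an affine map into $\mathbb R^k$. If $h\ge0$ on the nonempty set $\{x\in\Pi:b(x)=0\}$, then $h+\langle u,b\rangle\ge0$ on $\Pi$ for some $u\in\mathbb R^k$. The same holds for the constraint $b(x)\le0$, with $u\ge0$.*

*(ii) Let $h\ge0$ be continuous and semialgebraic on a compact semialgebraic set, with nonempty zero set $A$. Then $h\ge c\operatorname{dist}(\cdot,A)^\beta$ for some $c>0$ and some integer $\beta\ge2$.*

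Part (i) follows from [16, Theorem 28.2] after extending $h$ to a finite convex function on the whole space. Part (ii) is the Łojasiewicz inequality [17, Corollary 2.6.7].

## 3. Higher-Order Weak Adjacent Epiderivatives of Lagrangians

**Definition 3.** For an integer $p\ge0$, let $\Omega_p$ be the set of finite sums $\omega(t)=\sum_{i\ge-p}t^i\omega^{(i)}$, with integer exponents and coefficients in $Z^*$, such that $\omega(t)\in D^+$ for all small $t>0$. Its elements are called *Laurent multipliers*.

Fix $(\tilde x,\tilde y,\tilde z)\in\operatorname{gr}(F,G)$, $\nu\in C^{+i}$ and $\omega\in\Omega_p$, and write
$$\ell_t(y,z)=\nu(y-\tilde y)+\omega(t)(z-\tilde z).$$
Since $t^p\ell_t$ is polynomial in $t$, the Lagrangian
$$L(x,t)=\{t^p\ell_t(y,z):(y,z)\in(F,G)(x)\}\subseteq\mathbb R$$
is defined on $E\times[0,\infty)$. We order $\mathbb R$ by $\mathbb R_+$ and take the fibres of $L$ at the point $((\tilde x,0),0)$ of its graph.

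**Definition 4.** The point $(\tilde x,\tilde y,\tilde z)$ is *$(m,p)$-stationary* for $(\nu,\omega)$ if
$$\emptyset\ne ED_w^{\flat(m+p)}L((\tilde x,0),0)(u,1)\subseteq\mathbb R_+\quad\text{whenever }P_L^{m+p}(u,1)\ne\emptyset .$$

Each fibre is empty, a closed half-line, or $\mathbb R$. So stationarity means that $P_L^{m+p}(u,1)\subseteq\mathbb R_+$ for all $u\in X$.

**Proposition 1.**

*(i) Suppose that $(\tilde x,\tilde y,\tilde z)$ is $(m,p)$-stationary. If $(x(t),y(t),z(t))\in\operatorname{epi}(F,G)$ for small $t>0$ and $(x(t)-\tilde x)/t$ converges, then*
$$\limsup t^{-m}\ell_t(y(t),z(t))\ge0 .$$

*(ii) Suppose that there are a neighborhood $U$ of $\tilde x$ and a function $\varepsilon(t)=o(t^m)$ such that $\ell_t(y,z)\ge-\varepsilon(t)$ for all small $t>0$ and all $(x,y,z)\in\operatorname{gr}(F,G)$ with $x\in U$. Then the point is $(m,p)$-stationary.*

**Proof.** (i) Otherwise there is $v<0$ with $\ell_t(y(t),z(t))\le t^mv$ for all small $t$. Since $\nu\in C^+$ and $\omega(t)\in D^+$, we get $((x(t),t),t^{m+p}v)\in\operatorname{epi}L$. Thus $v\in P_L^{m+p}(u,1)$ for $u=\lim(x(t)-\tilde x)/t$, a contradiction.

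(ii) Let $v\in P_L^{m+p}(u,1)$. Take $t_i\to0^+$ and $(u_i,\lambda_i,v_i)\to(u,1,v)$ with $((\tilde x+t_iu_i,t_i\lambda_i),t_i^{m+p}v_i)\in\operatorname{epi}L$. For large $i$ we have $v_i\ge-\lambda_i^pt_i^{-m}\varepsilon(t_i\lambda_i)$, and the right side tends to $0$. □

The next proposition compares stationarity with the dual constraint of [5].

**Proposition 2.** *Let $(F,G)$ be generalized $C\times D$-convex at $\tilde x$, and let $\omega\in D^+$ be constant. The following are equivalent:*

*(i) $(\tilde x,\tilde y,\tilde z)$ is $(m,p)$-stationary for $(\nu,\omega)$;*

*(ii) $\nu(y-\tilde y)+\omega(z-\tilde z)\ge0$ for all $(x,y,z)\in\operatorname{gr}(F,G)$;*

*(iii) $ED_w^{\flat(m)}(F,G)(\tilde x,\tilde y,\tilde z)$ exists, and $\nu(y)+\omega(z)\ge0$ for every $(y,z)$ in its range.*

**Proof.** For $(x,y,z)\in\operatorname{gr}(F,G)$ and $0<t\le1$, generalized convexity gives
$$(\tilde x,\tilde y,\tilde z)+t^m(x-\tilde x,\ y-\tilde y,\ z-\tilde z)\in\operatorname{epi}(F,G).\tag{1}$$
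Moreover $t^{m-1}(x-\tilde x)$ converges to some $u$. So (i) and (ii) are equivalent by Proposition 1.

By (1), $(y-\tilde y,z-\tilde z)\in P^m_{(F,G)}(u)$. Hence (iii) implies (ii) by Lemma 1. If (ii) holds, all fibres of $(F,G)$ lie in the proper half-space $\{\nu(y)+\omega(z)\ge0\}$, and Lemma 1 gives (iii). □

The existence requirement in (iii) has to be understood as part of the dual in [5], as the following example shows.

**Example 1.** Let $E=X=Y=Z=\mathbb R$, $C=D=\mathbb R_+$, $F\equiv[0,1]$ and $G\equiv[-1,0]$. All hypotheses of [5, Theorem 3] hold at $(0,0,0)$. The graph point $(0,1,0)$ is interior to the epigraph, so the epiderivative there has empty domain. Without the existence requirement, this point would be dual feasible vacuously, and its value $1$ would exceed the primal minimum.

## 4. Higher-Order Mond-Weir Type Duality

Consider the problem
$$\text{(SOP)}\qquad \operatorname{Min}_C F(x)\quad\text{s.t.}\quad x\in M:=\{x\in E:G(x)\cap(-D)\ne\emptyset\}.$$

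**Definition 5** (see [5]). A pair $(x_0,y_0)$ with $x_0\in M$ and $y_0\in F(x_0)$ is a *Benson proper efficient solution* if $\operatorname{clcone}(F(M)+C-y_0)\cap(-C)=\{0\}$.

The dual problem $(\mathrm D_{m,p})$ is to maximize $\tilde y$ over $(\tilde x,\tilde y,\tilde z)\in\operatorname{gr}(F,G)$, $\nu\in C^{+i}$ and $\omega\in\Omega_p$, subject to
$$(\tilde x,\tilde y,\tilde z)\text{ is }(m,p)\text{-stationary for }(\nu,\omega),\tag{2}$$
$$\liminf t^{-m}\omega(t)(\tilde z)\ge0 .\tag{3}$$
A feasible point with value $y_0$ is a *maximal solution* if no feasible value lies in $y_0+(C\setminus\{0\})$.

For constant $\omega$, condition (3) says that $\omega(\tilde z)\ge0$. So for cone-convex data, Proposition 2 identifies the feasible points having constant multipliers with those of the dual in [5].

**Theorem 1** (Weak Duality). *Let $(\tilde x,\tilde y,\tilde z,\nu,\omega)$ be feasible for $(\mathrm D_{m,p})$, and let $(F,G)$ be generalized $C\times D$-convex at $\tilde x$. Then $\nu(y)\ge\nu(\tilde y)$ for all $y\in F(M)$.*

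**Proof.** Take $x\in M$, $y\in F(x)$ and $z\in G(x)\cap(-D)$. Proposition 1(i), applied to the curve (1), gives
$$\limsup\,[\nu(y-\tilde y)+\omega(t)(z)-\omega(t)(\tilde z)]\ge0 .$$
Here $\omega(t)(z)\le0$ for small $t$, and $\limsup[-\omega(t)(\tilde z)]\le0$ by (3). The claim follows. □

Strong duality needs three lemmas. The first turns a chain of inequalities on nested sets into a single inequality.

**Lemma 3.** *Let $A_0\supseteq\dots\supseteq A_s$ be nonempty compact subsets of a Euclidean space, and let $h_1,\dots,h_{s+1}$ be Lipschitz on $A_0$. Suppose that, for some $\beta\ge2$,*
$$h_j\ge c\operatorname{dist}(\cdot,A_j)^\beta\ \text{ on }A_{j-1}\quad(1\le j\le s),\qquad h_{s+1}\ge0\ \text{ on }A_s .$$
*Let $\mu>0$, $a_{s+1}=0$ and $a_j\ge\beta a_{j+1}+(\beta-1)\mu$ for $1\le j\le s$. Then*
$$\sum_{j=1}^{s+1}t^{-a_j}h_j\ge-Kt^\mu\quad\text{on }A_0,\qquad0<t\le1 .$$

**Proof.** Put $S_j=\sum_{i\ge j}t^{-a_i}h_i$. We show by downward induction that $S_j\ge-Kt^\mu$ on $A_{j-1}$. This is clear for $j=s+1$.

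Let $j\le s$, $x\in A_{j-1}$ and $\rho=\operatorname{dist}(x,A_j)$. The Lipschitz constant of $S_{j+1}$ is at most $Kt^{-a_{j+1}}$. Comparison with a nearest point of $A_j$ gives
$$S_j(x)\ge ct^{-a_j}\rho^\beta-Kt^{-a_{j+1}}\rho-Kt^\mu .$$
The minimum over $\rho\ge0$ of the first two terms has the form $-K't^{(a_j-\beta a_{j+1})/(\beta-1)}$, which is at least $-K't^\mu$. □

The second lemma is a growth estimate of a known type (compare [18]). We include a proof because convexity is assumed only on the polytope.

**Lemma 4.** *Let $h$ be a polynomial of degree at most $\beta$ that is convex and nonnegative on a polytope $\Pi$, with nonempty zero set $\Pi'\subseteq\Pi$. Then $\Pi'=\Pi\cap\operatorname{aff}\Pi'$, and $h\ge c\operatorname{dist}(\cdot,\Pi')^\beta$ on $\Pi$.*

**Proof.** The set $\Pi'$ is convex, and a polynomial that vanishes on a convex set vanishes on its affine hull. This proves the first claim.

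Assume $\Pi'\ne\Pi$. Choose an affine map $\pi$ with zero set $\operatorname{aff}\Pi'$, and put $\delta(x)=\|\pi(x)\|_1$. The signs of the coordinates of $\pi$ cut $\Pi$ into finitely many polytopes, on each of which $\delta$ is affine. Let $\delta_0$ be the least positive value of $\delta$ at their vertices, and put
$$\eta=\min\{h(x):x\in\Pi,\ \delta(x)\ge\delta_0\}>0 .$$

Write $x\in\Pi\setminus\Pi'$ as a convex combination of the vertices of one piece, and group those with $\delta=0$. This gives $x=(1-\lambda)a+\lambda b$ with $0<\lambda\le1$, $a\in\Pi'$, $b\in\Pi$ and $\delta(b)\ge\delta_0$. If $\lambda=1$, any $a\in\Pi'$ will do.

By convexity, the polynomial $q(\tau)=h(a+\tau(x-a))$ satisfies $0\le q\le h(x)$ on $[0,1]$. All norms on polynomials of degree at most $\beta$ are equivalent, so its coefficients are bounded in absolute value by $Kh(x)$. Hence
$$\eta\le h(b)=q(1/\lambda)\le K\lambda^{-\beta}h(x).$$
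Since $\operatorname{dist}(x,\Pi')\le\lambda\operatorname{diam}\Pi$, the estimate follows. □

For positive integers $n,r,d$, put
$$\beta=\max\{d,2\},\qquad \sigma=\begin{cases}\min\{n,r\},&d\ge2,\\ \min\{n,r-1\},&d=1,\end{cases}$$
and define
$$N_i=\Big(m+\frac1{\beta-1}\Big)(\beta^i-1).$$
These numbers are integers, because
$$N_0=0,\qquad N_{i+1}=\beta N_i+(\beta-1)m+1 .\tag{4}$$

The third lemma is the main step. In its facial reduction, the affine equations found along the way are not imposed on the domain. They receive constant multipliers instead, so that all the coefficient matrices are independent of $t$.

**Lemma 5.** *Let $E_0\subseteq\mathbb R^n$ be a polytope. Let $\Gamma:\mathbb R^n\to\mathbb S^r$ be a polynomial map of degree at most $d$ that is convex on $E_0$ for the order $\succeq$. Let $f$ be convex and Lipschitz on $E_0$, and nonnegative on the nonempty set $M_0=\{x\in E_0:\Gamma(x)\preceq0\}$. Then there are $B_0,\dots,B_\sigma\in\mathbb S^r$ and $K_0>0$ such that*
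$$W(t)=\sum_{i=0}^\sigma t^{-N_i}B_i+K_0t^{m+1}I$$
*satisfies, for $0<t\le1$,*
$$W(t)\succeq0,\qquad f+\langle W(t),\Gamma\rangle\ge-Kt^{m+1/(\beta-1)}\quad\text{on }E_0 .$$

**Proof.** *Step 1: the reduction.* Starting from $E_0$ and $V_0=\{0\}$, we construct decreasing polytopes $E_j$ and increasing subspaces $V_j\subseteq\mathbb R^r$ with these properties:

- $E_j$ is the intersection of $E_0$ with an affine subspace;
- $x\mapsto\Gamma(x)v$ is affine on $E_j$ for each $v\in V_j$;
- $H_j:=\{x\in E_j:\Gamma(x)V_j=\{0\}\}$ contains $M_0$.

The first two properties give $H_j=E_0\cap\operatorname{aff}H_j$.

Suppose that $E_{j-1}$ and $V_{j-1}$ have been constructed. Let
$$R=\{v:\Gamma(x)v=0\text{ for all }x\in H_{j-1}\}^\perp\subseteq V_{j-1}^\perp .$$
For $x\in H_{j-1}$, we have $\Gamma(x)\preceq0$ exactly when the compression of $\Gamma(x)$ to $R$ is negative semidefinite. Thus no point of $H_{j-1}$ has both $f<0$ and a negative definite compression. Convex separation gives a nonzero pair $(\alpha,Q_j)$ with $\alpha\in\{0,1\}$, $Q_j\succeq0$, $\operatorname{ran}Q_j\subseteq R$ and
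$$\alpha f+\langle Q_j,\Gamma\rangle\ge0\quad\text{on }H_{j-1}.$$
If $R=\{0\}$, we take $(\alpha,Q_j)=(1,0)$. If $d=1$ and $\dim R=1$, the compression is one affine function, and Lemma 2(i) allows us to take $\alpha=1$. We do so.

Apply Lemma 2(i) on $E_{j-1}$ to the affine equations $\Gamma(x)v=0$, with $v$ running through a basis of $V_{j-1}$. We obtain a matrix $U_j$, a sum of matrices $uv^T+vu^T$ with $v\in V_{j-1}$, such that $W_j:=Q_j+U_j$ satisfies
$$h_j:=\alpha f+\langle W_j,\Gamma\rangle\ge0\quad\text{on }E_{j-1}.\tag{5}$$
The form of $U_j$ gives
$$v^TW_jv=v^TQ_jv\qquad(v\in V_{j-1}^\perp).\tag{6}$$
If $\alpha=1$, we stop and put $s=j-1$.

Suppose that $\alpha=0$, so that $Q_j\neq0$. Then $h_j$ is a polynomial of degree at most $d$. It is convex on $E_{j-1}$, since $\langle U_j,\Gamma\rangle$ is affine there. Put
$$E_j=\{x\in E_{j-1}:h_j(x)=0\},\qquad V_j=V_{j-1}\oplus\operatorname{ran}Q_j ,$$
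where the sum is orthogonal.

On $M_0$ we have $\langle U_j,\Gamma\rangle=0$ and $\langle Q_j,\Gamma\rangle\le0$. So (5) forces $h_j=0$ and $\Gamma Q_j=0$ on $M_0$. This proves the third property, and Lemma 4 gives the first.

For the second, let $x,x'\in E_j$, $0\le\lambda\le1$ and
$$\Delta=(1-\lambda)\Gamma(x)+\lambda\Gamma(x')-\Gamma((1-\lambda)x+\lambda x')\succeq0 .$$
Then $\Delta V_{j-1}=\{0\}$ and $\langle W_j,\Delta\rangle=0$. Hence $\langle Q_j,\Delta\rangle=0$, so $\Delta Q_j=0$ and $\Delta V_j=\{0\}$, as required.

*Step 2: the number of reductions.* At a step with $\alpha=0$, the dimension of $V_j$ increases. Also $H_j\subsetneq H_{j-1}$, because $\{0\}\ne\operatorname{ran}Q_j\subseteq R$. Both sets are intersections of $E_0$ with their affine hulls, so $\dim H_j<\dim H_{j-1}$. The construction therefore stops with $s\le\min\{n,r\}$. If $d=1$, a step with $\alpha=0$ requires $2\le\dim R\le r-(j-1)$, so $s\le r-1$. In all cases $s\le\sigma$.

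*Step 3: summation.* Put $a_j=N_{s+1-j}$. By (4), (5) and Lemma 4, Lemma 3 applies to the sets $E_j$ with exponent $\beta$ and $\mu=m+1/(\beta-1)$. It gives
$$f+\Big\langle\sum_{j=1}^{s+1}t^{-a_j}W_j,\ \Gamma\Big\rangle\ge-Kt^{m+1/(\beta-1)}\quad\text{on }E_0 .\tag{7}$$

Now let $A_j$ be the closed unit ball of $V_j^\perp$. By (6), $v^TW_jv\ge c\operatorname{dist}(v,A_j)^2$ on $A_{j-1}$ for $j\le s$, and $v^TW_{s+1}v\ge0$ on $A_s$. By (4), $a_j\ge2a_{j+1}+m+1$. A second application of Lemma 3, with exponent $2$ and $\mu=m+1$, gives a constant $K_0$ such that
$$W(t):=\sum_{j=1}^{s+1}t^{-a_j}W_j+K_0t^{m+1}I\succeq0 .$$
The added term changes the left side of (7) by $O(t^{m+1})$, uniformly on $E_0$. Take $B_i=W_{s+1-i}$ for $i\le s$ and $B_i=0$ for $i>s$. □

**Theorem 2** (Strong Duality). *Let $(F,G)$ be $C\times D$-convex on a convex set $E$, and let $C$ have a weakly compact base. Let $(x_0,y_0)$ be a Benson proper efficient solution of (SOP), and let $z_0\in G(x_0)\cap(-D)$. Then there is $\nu\in C^{+i}$ with*
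$$\nu(y-y_0)\ge0\qquad(y\in F(M)).\tag{8}$$
*For every such $\nu$ the following hold.*

*(a) There is a constant $\omega$ for which $(x_0,y_0,z_0,\nu,\omega)$ is a maximal solution of $(\mathrm D_{m,0})$ if and only if, for some $K>0$,*
$$\nu(y-y_0)+K\operatorname{dist}(z,-D)\ge0\qquad((x,y,z)\in\operatorname{gr}(F,G)).\tag{9}$$

*(b) Suppose that:*

- *$X=\mathbb R^n$ and $E$ is a polyhedron;*
- *$Z$ is finite-dimensional and $D=\{z:\Lambda z\succeq0\}$ for a linear map $\Lambda:Z\to\mathbb S^r$;*
- *$G(x)=\{g(x)\}$ for a polynomial map $g$ of degree at most $d$;*
- *$F$ is $C$-Lipschitz near $x_0$, or $x_0\in\operatorname{ri}E$.*

*Then there is a Laurent multiplier*
$$\omega(t)=\sum_{i=0}^\sigma t^{-N_i}\omega_i+t^{m+1}\omega_+$$
*for which $(x_0,y_0,z_0,\nu,\omega)$ is a maximal solution of $(\mathrm D_{m,p})$ for every $p\ge N_\sigma$.*

*(c) Suppose that $X,Y,Z$ are finite-dimensional and that $\operatorname{gr}(F,G)\cap(U\times Y\times Z)$ is compact and semialgebraic for some neighborhood $U$ of $x_0$. Then there are $p$ and $\omega\in\Omega_p$, involving at most $\dim Z$ negative powers of $t$, for which $(x_0,y_0,z_0,\nu,\omega)$ is a maximal solution of $(\mathrm D_{m,p})$.*

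**Proof.** *Step 1: scalarization.* Let $B$ be a weakly compact base of $C$. The closed convex cone $\operatorname{clcone}(F(M)+C-y_0)$ misses $-B$. Strict separation gives a functional $\nu$ that is nonnegative on this cone and positive on $B$. This proves (8).

*Step 2: a sufficient condition.* Suppose that $\omega\in\Omega_p$, $\varepsilon(t)=o(t^m)$ and
$$\nu(y-y_0)+\omega(t)(z)\ge-\varepsilon(t)\tag{10}$$
for all small $t$ and all $(x,y,z)\in\operatorname{gr}(F,G)$ with $x$ in a fixed neighborhood of $x_0$. Evaluating at $(x_0,y_0,z_0)$ and using $z_0\in-D$, we get
$$-\varepsilon(t)\le\omega(t)(z_0)\le0 .$$
The left inequality gives (3). The right inequality, (10) and Proposition 1(ii) give (2). So $(x_0,y_0,z_0,\nu,\omega)$ is feasible.

For any feasible point $(\hat x,\hat y,\hat z,\hat\nu,\hat\omega)$, Theorem 1 gives $\hat\nu(\hat y-y_0)\le0$. Hence $\hat y-y_0\notin C\setminus\{0\}$. Thus (10) implies maximality.

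*Step 3: proof of (a).* If a constant $\omega$ is feasible, Proposition 2 and (3) give $\nu(y-y_0)+\omega(z)\ge0$ on the graph. Since $\omega(z)\le\|\omega\|\operatorname{dist}(z,-D)$, we obtain (9).

For the converse, consider the convex set
$$A=\{(\nu(y-y_0)+\lambda,\ z+e):(x,y,z)\in\operatorname{gr}(F,G),\ \lambda\ge0,\ e\in D\}.$$
By (9), it misses the open convex cone $\{(a,z):a+K\|z\|<0\}$, which contains $(-1,0)$. Separation gives $\omega\in Z^*$ with $a+\omega(z)\ge0$ on $A$. Then $\omega\in D^+$, and (10) holds with $\varepsilon=0$.

*Step 4: proof of (b).* Put $f(x)=\inf\{\nu(y-y_0):y\in F(x)\}$. This function is convex and less than $+\infty$ on $E$. By (8), $f\ge0$ on $M$ and $f(x_0)=0$.

Under either assumption in the last item of (b), $f$ is finite and Lipschitz near $x_0$ relative to $E$. When $x_0\in\operatorname{ri}E$, this follows from [16, Theorems 7.2 and 10.4]. Let $E_0$ be the intersection of $E$ with a small closed cube centered at $x_0$, and apply Lemma 5 with $\Gamma=\Lambda\circ g$. Then $\omega(t)=\Lambda^*W(t)$ has the required form, lies in $D^+$ for $0<t\le1$, and satisfies (10).

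*Step 5: proof of (c).* We use Euclidean norms. Let $A_0$ be the convex hull of
$$\{(\nu(y-y_0),z):(x,y,z)\in\operatorname{gr}(F,G),\ x\in U\}\ \cup\ \{(0,e):e\in D,\ \|e\|\le1\}.$$
It is compact and semialgebraic, and it contains $(0,0)$. Since $z_0\in-D$, it lies in the convex set $A$ of Step 3. So by (8), $(a,0)\in A_0$ implies $a\ge0$.

Let $\pi$ be the projection onto $Z$. As long as $0\notin\operatorname{ri}\pi(A_{j-1})$, choose $\zeta_j\in Z^*$ that is nonnegative and not identically zero on $\pi(A_{j-1})$, and put
$$A_j=\{(a,z)\in A_{j-1}:\zeta_j(z)=0\}.$$
The dimension of the projection drops each time. After $s\le\dim Z$ steps we have $0\in\operatorname{ri}\pi(A_s)$. The convex function $z\mapsto\min\{a:(a,z)\in A_s\}$ vanishes at $0$ and has a subgradient $-\zeta_{s+1}$ there. Thus $a+\zeta_{s+1}(z)\ge0$ on $A_s$.

By Lemma 2(ii) and compactness, there is a single integer $\gamma\ge2$ such that $\zeta_j(z)\ge c\operatorname{dist}((a,z),A_j)^\gamma$ on $A_{j-1}$ for all $j\le s$. Put
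$$a_{s+1}=0,\qquad a_j=\gamma a_{j+1}+(\gamma-1)(m+1),\qquad \zeta(t)=\sum_{j=1}^{s+1}t^{-a_j}\zeta_j .$$
Lemma 3 gives $a+\zeta(t)(z)\ge-Kt^{m+1}$ on $A_0$. In particular, $\zeta(t)(e)\ge-Kt^{m+1}\|e\|$ for $e\in D$.

As $D$ is a closed pointed cone in a finite-dimensional space, there is $\zeta_+\in Z^*$ with $\zeta_+(e)\ge\|e\|$ on $D$. Then $\omega(t)=\zeta(t)+Kt^{m+1}\zeta_+$ belongs to $\Omega_{a_1}$ and satisfies (10). □

**Remark 1.** If every point of $E$ is feasible, then (8) implies (9). So part (a) and Proposition 2 contain [5, Theorem 3], read as in Example 1, without its weak domination hypothesis. The argument for (a) is the classical link between multipliers and exact penalties [19]. It identifies exactly when constant multipliers suffice, whereas (b) and (c) apply whether or not (9) holds. Part (b) covers $r$ convex polynomial inequalities, by taking $\Lambda$ diagonal, as well as second-order cone and semidefinite constraints.

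We next show that (b) is optimal for all values of the parameters. The constraint systems are the standard chain examples for error bounds [11,12]. The lower bound depends in addition on the integrality of the exponents.

**Theorem 3** (Sharpness). *Let $m,n,r,d$ be positive integers with $\sigma\ge1$. There is a problem with a linear real objective, satisfying the hypotheses of Theorem 2(b) at a point $(x_0,y_0,z_0)$, with the following property. If $(x_0,y_0,z_0,\nu,\omega)$ is feasible for $(\mathrm D_{m,p})$, then $p\ge N_\sigma$, and $\omega$ involves at least $\sigma$ distinct negative powers of $t$. For $d\ge2$ one can take $D=\mathbb R^r_+$.*

**Proof.** Take $E=[0,1]^n$, $Y=\mathbb R$, $C=\mathbb R_+$, $F(x)=\{-x_\sigma\}$ and $(x_0,y_0,z_0)=(0,0,g(0))$. In both cases below, feasibility forces $x_1=\dots=x_\sigma=0$, so the origin is optimal. After scaling $(\nu,\omega)$ we may assume $\nu=1$.

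We shall extract from $\omega$ Laurent polynomials $w_1,\dots,w_\sigma$ that are nonnegative for small $t$. With $w_{\sigma+1}:=1$, we prove for $1\le j\le\sigma$:

($\ast$) If $w_{j+1}\sim ct^{-a}$ with $c>0$ and $a\ge0$, then $w_j$ has a pole of order at least $\beta a+(\beta-1)m+1$.

By downward induction and (4), ($\ast$) shows that $w_\sigma,\dots,w_1$ have strictly increasing positive pole orders, the last being at least $N_\sigma$. This proves the theorem.

*Case 1: $d\ge2$.* Let $D=\mathbb R^r_+$, $g_1=x_1^d$, and $g_j=x_j^d-x_{j-1}$ for $2\le j\le\sigma$. Let the remaining components of $g$ be zero. For $j\le\sigma$, let $w_j$ be the $j$th component of $\omega$. At the point of the $j$th coordinate axis with $x_j=\xi$, the value of $\ell_t$ is
$$w_j(t)\xi^d-w_{j+1}(t)\xi .$$
Suppose that ($\ast$) fails. Since pole orders are integers, $w_j\le Kt^{-da-(d-1)m}$ for small $t$. Taking $\xi=\lambda t^{m+a}$ with a small fixed $\lambda>0$ gives
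$$\limsup t^{-m}\ell_t\le K\lambda^d-c\lambda<0 .$$
This contradicts Proposition 1(i).

*Case 2: $d=1$.* Let $D$ be the positive semidefinite cone of $\mathbb S^r$, with rows and columns indexed from $0$. Define the symmetric matrix $g(x)$ by
$$g_{00}=-1,\qquad g_{0j}=g_{j0}=-x_j\quad(1\le j\le\sigma),\qquad g_{jj}=-x_{j-1}\quad(2\le j\le\sigma),$$
with all other entries zero. Identify $\omega(t)$ with a matrix $W(t)\succeq0$, and put $w_j=W_{jj}$ for $1\le j\le\sigma$.

Condition (3) gives $0\le W_{00}=o(t^m)$. Since $W_{00}$ is a Laurent polynomial, $W_{00}=O(t^{m+1})$. At the point of the $j$th axis with $x_j=t^m$,
$$t^{-m}\ell_t=-(2W_{0j}+w_{j+1}).$$
This Laurent polynomial has a limit in $[-\infty,\infty]$, which is nonnegative by Proposition 1(i). Hence $|W_{0j}|\ge c't^{-a}$ for some $c'>0$ and all small $t$. The inequality $W_{00}w_j\ge W_{0j}^2$ now shows that $w_j$ has a pole of order at least $2a+m+1$. This is ($\ast$). □

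**Remark 2.** The sharp order of the epiderivative in (2) is therefore
$$m+N_\sigma=m\beta^\sigma+(1+\beta+\dots+\beta^{\sigma-1}).$$
The factor $\beta^\sigma$ is familiar from Hölder error bounds [11,13]. The additional sum comes from the term $+1$ in (4), which by ($\ast$) is needed at every level of the reduction.

The algebraic hypotheses in (b) and (c) cannot be replaced by a Hölder version of (9).

**Example 2.** On $E=[0,1]^3$, with $C=\mathbb R_+$ and $D=\mathbb R^2_+$, let $F=\{f\}$ and $G=\{(g_1,g_2)\}$, where
$$f=x_1\log x_1+x_3,\qquad g_1=x_1-x_2,\qquad g_2=x_2e^{-x_3/x_2}.$$
These functions are extended by continuity and are convex. The origin is optimal.

Put $\rho=\max\{g_1,g_2\}\ge0$. We claim that $f+(2\rho)^{1/6}\ge0$ on $E$. If $x_1>0$ and $2\rho\le x_1^3$, then $x_2\ge x_1/2$, so $\rho>0$ and
$$x_3\ge x_2\log(x_2/\rho)\ge-x_1\log x_1 .$$
Hence $f\ge0$. Otherwise $f\ge-\sqrt{x_1}\ge-(2\rho)^{1/6}$.

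Nevertheless, the origin is not $(m,p)$-stationary for any Laurent multiplier $\omega=(w_1,w_2)$. Suppose that it were, with $\nu=1$. Along $x(t)=(t^m,0,0)$ we have $t^{-m}\ell_t=m\log t+w_1(t)$, so Proposition 1(i) forces $w_1$ to have a pole. Along $x(t)=(0,\,2t^m/w_1(t),\,t^m)$ we then have
$$t^{-m}\ell_t=-1+\frac{2w_2(t)}{w_1(t)}\,e^{-w_1(t)/2}\longrightarrow-1 ,$$
which contradicts Proposition 1(i).

**Theorem 4** (Converse Duality). *Let $(x_0,y_0,z_0,\nu,\omega)$ be feasible for $(\mathrm D_{m,p})$ with $x_0\in M$, and let $(F,G)$ be generalized $C\times D$-convex at $x_0$. Then $(x_0,y_0)$ is a Benson proper efficient solution of (SOP).*

**Proof.** By Theorem 1, $\nu$ is nonnegative on $F(M)+C-y_0$, and hence on its closed conic hull. Since $\nu$ is negative on $-C\setminus\{0\}$, this hull meets $-C$ only at $0$. □

**Remark 3.** Theorems 1 and 4 do not use the decreasing-along-rays hypothesis of [5, Theorems 2 and 4]. Under the convexity, base and structural hypotheses of Theorem 2(b), Theorems 2 and 4 give a characterization. A graph point $(x_0,y_0,z_0)$ with $z_0\in-D$ yields a Benson proper efficient solution exactly when it extends to a feasible point of $(\mathrm D_{m,N_\sigma})$.
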